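# Low Rank Multi-Dictionary Selection Without Coordination Takes Θ(rs) Atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-dictionary sparse coding describes a matrix by a few left atoms, a few right atoms and a low-rank code linking them. The LRMDS method of Ma et al. chooses the atoms jointly by scoring all left-right pairs, and its ablation study suggests that this coupling is essential. Since there are quadratically many pairs, we ask: *How many more atoms are needed when each dictionary must be reduced without seeing the other?*

We consider data of rank $r$ and compete with the best joint choice of $s$ atoms per dictionary. Deterministic selectors that do not communicate cannot guarantee any positive share of the optimal explained energy with fewer than $rs$ atoms each. They cannot guarantee all of it with fewer than $(2r-1)s$. For rank-one codes, randomized selectors that secure a constant share with $ks$ atoms, where $k/r$ is below a small constant, must exchange $\exp(\Omega(r/k))$ bits, even on orthonormal bases. Conversely, $(4r-1)s$ atoms always suffice, with no communication and no loss, whatever the size and coherence of the dictionaries. This upper bound is an existence theorem, and it extends to tensors.

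## 1 Introduction

Two-way data, such as sensor readings over time, can be coded with one dictionary per mode [1, 2]. Large dictionaries improve the fit but make coding expensive. LRMDS [3] reduces the cost by selecting a few atoms on each side and fitting $X\approx\Psi_SYW\Phi_T^T$ on them. Its selection step ranks the entries of an alignment matrix that has one entry per pair of atoms.

A natural way to scale further is to screen each dictionary separately. Ma et al. [3] report two obstacles. Screening tests for a single dictionary do not carry over readily, and a variant that scores each side separately needs more atoms in their experiments. These observations concern particular rules. They leave open what the best rule could do, and whether its loss must grow with the size or the coherence of the dictionaries.

We determine the worst-case cost of separate selection up to a constant factor: it multiplies the number of atoms by the rank of the data. The necessity of this factor is easy to picture. The left selector does not know which of $r$ directions the right dictionary will capture, so it must prepare for all of them. Sufficiency is much less clear. There is a continuum of directions, each may have its own best atoms, and those atoms may work only through delicate cancellations.

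Our contributions, for data of rank $r$, are the following.

- **Lower bounds:** Without communication, deterministic selection needs $rs$ atoms for any guarantee and $(2r-1)s$ for a lossless one (Theorem 4.1).
- **Limits of coordination:** For codes of bounded rank, $b$ bits of interaction reduce the budget needed for a constant share of the optimum by at most a factor $O(\log(b+2))$ (Theorem 4.2). On orthonormal bases, a protocol nearly matches the exponent of this trade-off (Proposition 4.6).
- **Lossless screening:** Every dictionary has $(4r-1)s$ atoms whose span approximates *each* vector of a given $r$-dimensional subspace as well as that vector's best $s$-term approximation (Theorem 4.3).
- **Generality:** Screening needs no incoherence, applies to any number of modes and is stable under noise (Corollaries 4.4 and 4.5).

## 2 Related work

**Multi-dictionary coding and screening.** 2D-OMP [1], TGSD [2] and LRMDS [3] all work with both dictionaries at once. Lasso screening [4] and greedy dictionary selection [5] treat one dictionary and given signals. In our problem the signals that will matter to one dictionary depend on the other dictionary, which is hidden.

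**Volumetric spanners.** The closest results are those of Hazan and Karnin [6] and of Bhaskara, Mahabadi and Vakilian [7]. The latter show that every finite set in $\mathbb R^r$ has at most $3r$ members that express all the others with coefficient vectors of Euclidean norm at most one. This is Theorem 4.3, with a better constant, for *orthonormal* atoms and $s=1$. Removing $s$ spanners in succession handles orthonormal atoms for all $s$. Spectral spanners [8] play a related role for composable coresets.

These arguments use the fact that each selected vector adds its own rank-one term to a matrix. For coherent atoms the captured energy is neither additive nor submodular. To our knowledge, no lossless bound depending only on $r$ and $s$ was known for general dictionaries.

**Tools.** Our relaxation resembles the virtual noise used in experimental design with correlated errors [9], and its tightness condition is modeled on the Kiefer–Wolfowitz theorem [10]. We round it by a barrier argument in the style of Batson, Spielman and Srivastava [11]. See Cai, Xu and Xu [12] for closely related column selection bounds. The communication lower bound combines set disjointness [13] with restricted isometries [14]. The protocol combines Barvinok's tensor powers [15] with peeling [16].

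## 3 Preliminaries

Let $X\in\mathbb R^{N\times M}$. The left dictionary $\Psi$ and the right dictionary $\Phi$ are finite sets of unit vectors in $\mathbb R^N$ and $\mathbb R^M$, arranged as columns. For index sets $S$ and $T$, let $P_S$ and $Q_T$ be the orthogonal projections onto the spans of $\Psi_S$ and $\Phi_T$.

The energy explained by the best code of inner dimension $\rho$ is

$$
g_\rho(S,T)=\|X\|_F^2-\min_{Y,W}\|X-\Psi_SYW\Phi_T^T\|_F^2=\sum_{l\le\rho}\sigma_l(P_SXQ_T)^2 .
$$

The second equality follows from Pythagoras and the Eckart–Young theorem. For orthonormal atoms, these singular values are those of the alignment submatrix $\Psi_S^TX\Phi_T$. Our benchmark is the best joint selection,

$$
\mathrm{OPT}_\rho=\max_{|S^*|,|T^*|\le s}g_\rho(S^*,T^*).
$$

The guarantee in [3, Theorem 4.1] concerns denoising a signal with $O(1)$ nonzero coefficients over nearly orthogonal atoms. Its printed hypothesis, $\|\Sigma^{1/2}\|_{op,\infty}=o(1)$ for the Gram matrix $\Sigma$, cannot hold for unit atoms, because this norm is at least $\|\Sigma^{1/2}\|_2\ge1$. We read it as an incoherence assumption and do not use it.

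## 4 Problem formulation and solutions

### 4.1 Problem formulation

**Problem definition:** *A left selector receives $(X,\Psi)$ and outputs $S$. A right selector receives $(X,\Phi)$ and outputs $T$. Both know $s$ and $\rho$, and both have unlimited computing power. They have budget $m$ if always $|S|,|T|\le m$. How large must $m$ be for $g_\rho(S,T)$ to compete with $\mathrm{OPT}_\rho$ on all data of rank $r$?*

The selectors are *independent* if they do not communicate. In a *protocol* they may share random bits and exchange messages over any number of rounds. The code is fitted optimally after selection, so our lower bounds hold for every coding solver.

### 4.2 Lower bounds

**Theorem 4.1 (Independent selection).** *Let $r,s\ge1$, and fix deterministic independent selectors with budget $m$.*

*(a) If $m<rs$, then for every $\varepsilon>0$ there is an input with $g_\rho(S,T)\le\varepsilon\,\mathrm{OPT}_\rho$ and $\mathrm{OPT}_\rho>0$.*

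*(b) If $m<(2r-1)s$, there is an input with $g_\rho(S,T)<\mathrm{OPT}_\rho$.*

*Both statements hold for every $\rho\ge1$. In these inputs $X$ has rank $r$, $\Psi$ is a basis and $\Phi$ is an orthonormal basis.*

For $s>1$ the left basis in this example is ill-conditioned. The next bound uses orthonormal bases on both sides and allows randomness and interaction.

**Theorem 4.2 (Selection with communication).** *There is an absolute constant $c>0$ with the following property. Let $0<\gamma\le1$, and let $k$ be an integer with $1\le k\le c\gamma r/\rho$. Suppose a protocol with budget $ks$ attains $g_\rho(S,T)\ge\gamma\,\mathrm{OPT}_\rho$ with probability at least $2/3$ whenever $X$ has rank $r$ and $\Psi,\Phi$ are orthonormal bases. Then, in the worst case, it exchanges at least*

$$
c\,\max\Big\{r,\ \exp\Big(\frac{c\gamma r}{\rho k}\Big)\Big\}
$$

*bits.*

Fix $\gamma$ and $\rho$. A summary of the other dictionary of size polynomial in $r$ then still leaves a budget of $\Omega(rs/\log r)$. A budget of $O(s)$ requires communication exponential in $r$. In this sense the joint step of LRMDS cannot be replaced by a short exchange.

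### 4.3 Lossless screening

Theorem 4.1 is tight up to a constant factor for all dictionaries.

**Theorem 4.3 (Lossless screening).** *Let $\Psi$ be any dictionary in $\mathbb R^N$, let $\mathcal V\subseteq\mathbb R^N$ be a subspace of dimension $r\ge1$, and let $s\ge1$. There is a set $S$ of at most $(4r-1)s$ atoms such that*

$$
\|x-P_Sx\|\le\min_{|S^*|\le s}\|x-P_{S^*}x\|\qquad\text{for every }x\in\mathcal V .
$$

Thus one linear projection is as accurate on all of $\mathcal V$ as nonlinear $s$-term approximation. The proof gives a more general statement. Any finite family of subspaces has at most $4r-1$ members whose sum is at least as close to each $x\in\mathcal V$ as the nearest member of the family.

Applying the theorem once per mode gives independent selectors.

**Corollary 4.4 (Any number of dictionaries).** *Let $X$ be a nonzero tensor whose mode-$l$ fibers span a space of dimension $r_l$. Choose at most $(4r_l-1)s$ atoms from the $l$-th dictionary by applying Theorem 4.3 to this space. For every code using at most $s$ atoms per mode, there is a code on the chosen atoms with no larger Frobenius error, CP rank or multilinear rank.*

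*In particular, for matrices of rank $r$, deterministic independent selectors with budget $(4r-1)s$ attain $g_\rho(S,T)\ge\mathrm{OPT}_\rho$ for all $\rho$ simultaneously.*

**Corollary 4.5 (Noise).** *Let $X=X_0+E$ with $\operatorname{rank}X_0\le r$. Apply Corollary 4.4 to a rank-$r$ truncated SVD of $X$, and let $\hat X$ be the best rank-$\rho$ code of this truncation on the chosen atoms. Then*

$$
\|X_0-\hat X\|_F\le\min_{\substack{|S^*|,|T^*|\le s\\ Y,W}}\|X_0-\Psi_{S^*}YW\Phi_{T^*}^T\|_F+4\sqrt{2r}\,\|E\|_2 ,
$$

*where $Y,W$ have inner dimension $\rho$.*

In the model of [3], the minimum is zero for $\rho=r$, and the Gaussian noise satisfies $\mathbb E\|E\|_2\le\sigma(N^{-1/2}+M^{-1/2})$. For fixed $r$ and $\sigma$, the error therefore vanishes as $N,M\to\infty$, with no condition on the dictionaries.

We do not claim an efficient screening algorithm. Already for $r=1$, one would approximate the sparsest solution of a linear system within a factor of three, which is NP-hard [17].

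### 4.4 Trading messages for atoms

**Proposition 4.6.** *Let $X$ have rank $r$ and let $\Psi,\Phi$ be orthonormal bases. For each integer $1\le t\le r$ there is an integer $k\le18r/t$ such that the following holds for all $0<\varepsilon<1$. A deterministic protocol with budget $ks$ attains $g_\rho(S,T)\ge(1-\varepsilon)\mathrm{OPT}_\rho$ using $O(k^{t+1}rs\log(2NM/\varepsilon))$ bits.*

The leading factor is $\exp(O((r/k)\log k))$. For fixed $\gamma$ and $\rho$, its exponent matches Theorem 4.2 up to the factor $\log k$.

## 5 Conclusion

For data of rank $r$, the least budget that lets deterministic independent selectors match every joint choice of $s$ atoms lies between $(2r-1)s$ and $(4r-1)s$. It is bounded independently of the size and coherence of the dictionaries. For codes of bounded rank, polynomially many bits of communication save at most a logarithmic factor. We have not determined the exact constant, nor whether the factor $\log k$ in Section 4.4 is necessary. Efficient screening for structured dictionaries also remains open.

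## References

[1] Y. Fang, J. Wu, B. Huang. 2D sparse signal recovery via 2D orthogonal matching pursuit. *Sci. China Inf. Sci.*, 2012.

[2] M. McNeil, L. Zhang, P. Bogdanov. Temporal graph signal decomposition. KDD 2021.

[3] B. Ma, M. McNeil, A. Magner, P. Bogdanov. Low rank multi-dictionary selection at scale. KDD 2024. arXiv:2406.06960.

[4] Z. Xiang, Y. Wang, P. Ramadge. Screening tests for lasso problems. *IEEE TPAMI*, 2017.

[5] K. Fujii, T. Soma. Fast greedy algorithms for dictionary selection with generalized sparsity constraints. NeurIPS 2018.

[6] E. Hazan, Z. Karnin. Volumetric spanners: an efficient exploration basis for learning. *JMLR*, 2016.

[7] A. Bhaskara, S. Mahabadi, A. Vakilian. Tight bounds for volumetric spanners and applications. NeurIPS 2023. arXiv:2310.00175.

[8] P. Indyk, S. Mahabadi, S. Oveis Gharan, A. Rezaei. Composable core-sets for determinant maximization problems via spectral spanners. SODA 2020.

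[9] W. Müller, A. Pázman. Measures for designs in experiments with correlated errors. *Biometrika*, 2003.

[10] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.

[11] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

[12] J.-F. Cai, Z. Xu, Z. Xu. Interlacing polynomial method for the column subset selection problem. arXiv:2303.07984.

[13] A. Razborov. On the distributional complexity of disjointness. *Theoret. Comput. Sci.*, 1992.

[14] S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing*, Chapter 9. Birkhäuser, 2013.

[15] A. Barvinok. Thrifty approximations of convex bodies by polytopes. *IMRN*, 2014.

[16] P. Agarwal, S. Har-Peled, H. Yu. Robust shape fitting via peeling and grating coresets. *Discrete Comput. Geom.*, 2008.

[17] E. Amaldi, V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoret. Comput. Sci.*, 1998.

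## Supplemental Material

Sections A.1 and A.2 prove the lower bounds. Section A.3 proves the screening theorem, Section A.4 its corollaries, and Section A.5 the protocol. Matrix norms without a subscript are spectral norms.

## A Proofs

### A.1 Proof of Theorem 4.1

The first lemma completes prescribed atoms to a basis by adding atoms that are nearly useless.

**Lemma A.1 (Padding).** *Let $b_1,\dots,b_p\in\mathbb R^r$ satisfy $\sum_j b_jb_j^T\preceq I$. Let $L\ge1$ be an integer, and let $V\in\mathbb R^{(p+rL)\times r}$ have orthonormal columns. There is an orthonormal basis $(\phi_j)$ of $\mathbb R^{p+rL}$ with $V^T\phi_j=b_j$ for $j\le p$ and $\|V^T\phi_j\|^2\le1/L$ for $j>p$.*

*Proof.* Append $L$ copies of $L^{-1/2}(I-\sum_j b_jb_j^T)^{1/2}$ to the matrix $[b_1,\dots,b_p]$. The result has orthonormal rows, so it equals $V^T\Phi$ for an orthogonal matrix $\Phi$. ∎

**The data.** Put $n=r$ in case (a) and $n=2r-1$ in case (b). Take an $n\times r$ matrix with orthonormal columns whose rows $h_i$ all have squared norm $\ell=r/n$. In case (a) use the identity. In case (b) use the normalized discrete sines and cosines of frequencies $1,\dots,\lfloor r/2\rfloor$, together with the constant column if $r$ is odd. Then

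$$
\sum_{j\ne i}\langle h_j,h_i\rangle^2=\ell-\ell^2 .
$$

Split $\mathbb R^{ns}$ into $n$ coordinate blocks of size $s$. Let $e_i$ be the normalized all-ones vector of block $i$. Set $V_1=\sum_ie_ih_i^T$, which has orthonormal columns. Fix any $V_2\in\mathbb R^{(1+rL)\times r}$ with orthonormal columns, and put $X=V_1V_2^T$.

**The left dictionary.** For $0<\eta<1$, the atoms of block $i$ are the normalized columns of the $s\times s$ matrix $I-(1-\eta)e_ie_i^T$. They form a basis of the block.

If one atom is omitted, the others are orthogonal to the corresponding column $z$ of the inverse matrix $I+(\eta^{-1}-1)e_ie_i^T$. This column satisfies

$$
\langle z,e_i\rangle^2=\frac1{s\eta^2},\qquad \|z\|^2=\frac1{s\eta^2}+1-\frac1s .
$$

So the projection of $e_i$ onto the span of an incomplete block has squared norm at most $1-\langle z,e_i\rangle^2/\|z\|^2\le s\eta^2$.

**The right dictionary.** Since $m<ns$, the set $S$ chosen from $(X,\Psi)$ leaves some block $i$ incomplete. Take $\Phi$ from Lemma A.1 with $V=V_2$, $p=1$ and $b_1=h_i$. Then $X\phi_1=\sum_j\langle h_j,h_i\rangle e_j$. Block $i$ together with $\phi_1$ shows that $\mathrm{OPT}_\rho\ge\ell^2$.

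For every $T$ with $|T|\le m$,

$$
g_\rho(S,T)\le\sum_{j\in T}\|P_SX\phi_j\|^2\le(\ell-\ell^2)+s\eta^2+m/L .
$$

We may choose $\eta$ and $L$ in advance so that $s\eta^2+m/L$ is as small as we like. In case (a), $\ell-\ell^2=0$. In case (b), $\ell>1/2$, so $\ell-\ell^2<\ell^2$. ∎

### A.2 Proof of Theorem 4.2

We use two published facts.

- **Restricted isometry [14].** There is a constant $C$ such that, if $0<\delta<1$, $n\ge2$ and $r\ge C\delta^{-2}k\ln n$, there are $n$ unit vectors in $\mathbb R^r$ with the following property. The Gram matrix of any at most $2k$ of them is within $\delta$ of the identity in spectral norm.
- **Disjointness [13].** Two parties hold sets $\mathcal A,\mathcal B\subseteq[n]$ with $|\mathcal A\cap\mathcal B|\le1$. For large $n$, deciding whether the sets intersect with error at most $1/3$ takes at least $c_0n$ bits, even with shared randomness. Here $c_0>0$ is an absolute constant.

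Since $g_\rho\le\rho g_1$ and $\mathrm{OPT}_\rho\ge\mathrm{OPT}_1$, we may replace $\gamma$ by $\gamma/\rho$ and assume $\rho=1$. Put

$$
\delta=\frac{\sqrt\gamma}4,\qquad n=\max\Big\{r,\Big\lfloor \exp\Big(\frac{\gamma r}{16Ck}\Big)\Big\rfloor\Big\}.
$$

Take unit vectors $h_1,\dots,h_n$ with the restricted isometry property above. If $n=r$, use the standard basis.

**The input.** Let $L=\lceil16ksn/\delta^2\rceil$. Fix $V\in\mathbb R^{(ns+rL)\times r}$ with orthonormal columns, and let $X=VV^T$.

The left party builds $\Psi$ by Lemma A.1. It prescribes a group of $s$ copies of $h_i/\sqrt{ns}$ for each $i\in\mathcal A$, and $s$ zero vectors for each $i\notin\mathcal A$. The right party builds $\Phi$ from $\mathcal B$ in the same way. We call all atoms outside the groups *fillers*.

Suppose that $\mathcal A\cap\mathcal B=\{i_0\}$. The two groups indexed by $i_0$ give an $s\times s$ alignment submatrix with all entries $1/(ns)$. Hence $\mathrm{OPT}_1\ge n^{-2}$.

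**A good selection reveals $i_0$.** Let $\alpha_i$ and $\beta_i$ be the fractions of group $i$ that lie in $S$ and in $T$. They belong to $[0,1]$, and each family sums to at most $k$.

Write $A=\sqrt n\,V^T\Psi_S$ and $B=\sqrt n\,V^T\Phi_T$, so that $n\sqrt{g_1(S,T)}=\|A^TB\|$. Split the columns of $A$ into group $i_0$, the other groups and the fillers, giving $A_0,A_1,A_2$. Split the columns of $B$ into groups and fillers, giving $B_1,B_2$. Then

$$
\|A_0\|^2=\alpha_{i_0},\qquad \|A_2\|,\ \|B_2\|\le\sqrt{ksn/L}\le\delta/4 .
$$

Next, $A_1A_1^T=\sum_{i\in\mathcal A\setminus\{i_0\}}\alpha_ih_ih_i^T$ and $B_1B_1^T=\sum_{i\in\mathcal B}\beta_ih_ih_i^T$. The quantity

$$
\|A_1^TB_1\|^2=\lambda_{\max}(B_1^TA_1A_1^TB_1)=\lambda_{\max}(A_1^TB_1B_1^TA_1)
$$

is therefore convex in $\alpha$ and convex in $\beta$. The extreme points of the two constraint sets are indicators of sets of size at most $k$. These sets lie in $\mathcal A\setminus\{i_0\}$ and in $\mathcal B$, which are disjoint. Restricted isometry thus gives $\|A_1^TB_1\|\le\delta$.

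The same convexity argument bounds $\|[A_0,A_1]\|^2$ and $\|B_1\|^2$ by $1+\delta$. In particular $\|B\|\le2$. Consequently,

$$
\|A^TB\|\le\|A_0\|\|B_1\|+\|A_1^TB_1\|+\|A_2\|\|B\|+\|[A_0,A_1]\|\|B_2\|\le2\sqrt{\alpha_{i_0}}+2\delta .
$$

A successful run has $\|A^TB\|\ge\sqrt\gamma$, which forces $\alpha_{i_0}\ge\gamma/16$.

**The reduction.** After running the protocol, the left party sends $\Lambda=\{i\in\mathcal A:\alpha_i\ge\gamma/16\}$. The right party announces whether $\Lambda$ meets $\mathcal B$. This answer is always correct for disjoint sets, and it is correct with probability at least $2/3$ otherwise.

We have $|\Lambda|\le16k/\gamma\le16cn$. The extra messages therefore cost at most $H(16c)\,n+2$ bits, where $H$ is the binary entropy. Since $n\ge r\ge1/c$, this is at most $c_0n/2$ when $c$ is small enough. The selection protocol must then use at least $c_0n/2$ bits. Decreasing $c$ if necessary gives the theorem. ∎

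### A.3 Proof of Theorem 4.3

We first find a fractional selection that serves every direction. We then show that it has bounded effective dimension, and finally we round it. The rounding uses the following barrier lemma, for which we claim no novelty.

**Lemma A.2 (Column selection).** *Let $K=\sum_iv_iv_i^T$ be a finite sum and let $k\ge0$ be an integer. There are at most $k$ of the vectors such that the projection $P$ onto their span satisfies*

$$
\|(I-P)K(I-P)\|\le\frac{\operatorname{tr}K}{k+1}.
$$

*Proof.* Assume $K\neq0$ and scale so that $\operatorname{tr}K=1$. Each step selects a vector, projects all vectors onto its orthogonal complement, and updates $K$. After $b$ steps we maintain

$$
b\|K\|<1,\qquad \varphi_b(K):=\sum_j\frac{\lambda_j}{1-b\lambda_j}\le1, \tag{1}
$$

where the $\lambda_j$ are the eigenvalues of $K$. This holds for $b=0$. It implies $\|K\|\le1/(b+1)$, with strict inequality if $\operatorname{rank}K\ge2$. So it suffices to carry (1) from $b$ to $b+1$.

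If $\operatorname{rank}K\le1$, at most one more selection makes $K=0$. Otherwise put

$$
B=(I-(b+1)K)^{-1}\succ0,\qquad \mu_j=\frac{\lambda_j}{1-(b+1)\lambda_j},\qquad \mu=\sum_j\mu_j .
$$

For a unit vector $u$, let $K'=(I-uu^T)K(I-uu^T)$. Block inversion gives

$$
(I-(b+1)K')^{-1}=uu^T+B-\frac{Buu^TB}{u^TBu}.
$$

Taking traces and using $B^2-B=(b+1)KB^2$, we get

$$
\varphi_{b+1}(K')=\mu-\frac{u^TKB^2u}{u^TBu}.
$$

Now $\sum_iv_i^TKB^2v_i=\sum_j\mu_j^2$ and $\sum_iv_i^TBv_i=\mu$. So for some $u=v_i/\|v_i\|$ we have $\varphi_{b+1}(K')\le\mu-\sum_j\mu_j^2/\mu$.

Finally, (1) says that $\sum_j\mu_j/(1+\mu_j)\le1$. By Cauchy–Schwarz,

$$
\mu^2\le\sum_j\frac{\mu_j}{1+\mu_j}\cdot\sum_j\mu_j(1+\mu_j)\le\mu+\sum_j\mu_j^2 .
$$

Hence $\varphi_{b+1}(K')\le1$. Also $(b+1)\|K'\|\le(b+1)\|K\|<1$. ∎

The next lemma gives a fractional selection that puts weight only on vectors whose constraints are tight.

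**Lemma A.3 (Tight fractional selection).** *Let $w_1,\dots,w_n\in\mathbb R^N$ be unit vectors and let $V\in\mathbb R^{N\times r}$. Suppose that the vectors $a_i=V^Tw_i$ span $\mathbb R^r$. For $q\in\mathbb R^n_{\ge0}$, put*

$$
F(q)=V^T\Big(I-\big(I+\textstyle\sum_iq_iw_iw_i^T\big)^{-1}\Big)V .
$$

*For each $0<\theta<1$ there is a $q$ such that $F=F(q)$ is positive definite and*

$$
F\succeq\theta a_ia_i^T\ \text{ for all }i,\qquad a_i^TF^{-1}a_i=1/\theta\ \text{ whenever }q_i>0 .
$$

*Proof.* Let $h=\theta/(1-\theta)$ and $f_i(q)=\lambda_{\max}(\theta a_ia_i^T-F(q))$. The map

$$
q_i\mapsto\min\{h,\max\{0,\,q_i+f_i(q)\}\}
$$

is continuous from $[0,h]^n$ to itself. By Brouwer's theorem it has a fixed point $q$.

If $q_i<h$, the fixed-point equation gives $f_i(q)\le0$. If $q_i=h$, then matrix inversion reverses the semidefinite order, so

$$
F\succeq V^T\big(I-(I+hw_iw_i^T)^{-1}\big)V=\theta a_ia_i^T .
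$$

Thus $f_i(q)\le0$ for every $i$. Since the $a_i$ span, $F\succ0$.

If $q_i>0$, the fixed-point equation also gives $f_i(q)\ge0$. Then $F-\theta a_ia_i^T$ is singular, which means that $\theta a_i^TF^{-1}a_i=1$. ∎

**Lemma A.4 (Rounding).** *Let $w_1,\dots,w_n$ be unit vectors, let $\mathcal V$ have dimension $r\ge1$, and let $0<\theta<1$. There is $J\subseteq[n]$ with $|J|\le4r-1$ such that the projection $P_J$ onto $\operatorname{span}\{w_j:j\in J\}$ satisfies*

$$
\|P_Jx\|^2\ge\theta\langle w_i,x\rangle^2\qquad\text{for all }x\in\mathcal V\text{ and all }i .
$$

*Proof.* Projecting $x$ onto the span of all the $w_i$ changes neither side. We may therefore assume that $\mathcal V$ lies in this span. This can only decrease $r$, and dimension zero is trivial. Let the columns of $V$ be a basis of $\mathcal V$. The vectors $a_i=V^Tw_i$ then span $\mathbb R^r$. Take $q$ and $F$ from Lemma A.3.

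*Step 1: an indefinite form.* Let $B$ have columns $\sqrt{q_i}\,w_i$, and put $G=B^TB$ and $A=V^TB$. The identity $I-(I+BB^T)^{-1}=B(I+G)^{-1}B^T$ gives $F=A(I+G)^{-1}A^T$. Define

$$
\Gamma=G-A^TF^{-1}A .
$$

We have $q\ne0$ because $F\succ0$. Tightness therefore gives

$$
\operatorname{tr}\Gamma=\sum_iq_i\big(1-a_i^TF^{-1}a_i\big)=(1-1/\theta)\sum_iq_i<0 . \tag{2}
$$

The matrix $C=(I+G)^{-1}A^T$ satisfies $AC=F$, so it has rank $r$. Moreover,

$$
\Gamma C=GC-A^T=-C .
$$

Thus $-1$ is an eigenvalue of $\Gamma$ of multiplicity at least $r$. On the other hand, $\Gamma$ is positive semidefinite on $\ker A$, which has codimension $r$. So $\Gamma$ has no other negative eigenvalues, and the multiplicity is exactly $r$. Its spectral decomposition and (2) give

$$
\Gamma=Z^TZ-U^TU,\qquad UU^T=I_r,\qquad ZU^T=0,\qquad \|Z\|_F^2<r .
$$

*Step 2: selection.* Let $v_i$ be the $i$-th column of $\binom UZ$. Then $\sum_iv_iv_i^T=\operatorname{diag}(I_r,ZZ^T)$, whose trace is less than $2r$.

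Apply Lemma A.2 with $k=4r-1$. It gives a set $J$ such that the projection $P$ onto $\operatorname{span}\{v_j:j\in J\}$ satisfies

$$
\|(I-P)\operatorname{diag}(I_r,0)(I-P)\|<\tfrac12 .
$$

Hence $\|P(y,0)\|^2>\|y\|^2/2$ for every nonzero $y\in\mathbb R^r$.

*Step 3: a negative subspace supported on $J$.* Choose a linear map $y\mapsto t=t(y)\in\mathbb R^n$, with values supported on $J$, such that $P(y,0)=(Ut,Zt)$. For $y\ne0$, put

$$
p=\|Ut\|^2+\|Zt\|^2=\langle Ut,y\rangle>\|y\|^2/2 .
$$

Then $p^2\le\|Ut\|^2\|y\|^2<2p\|Ut\|^2$, so $\|Zt\|<\|Ut\|$. This says that $t^T\Gamma t<0$, or equivalently

$$
\|Bt\|^2<(At)^TF^{-1}(At). \tag{3}
$$

In particular $At\ne0$. The linear map $y\mapsto At(y)$ is therefore a bijection of $\mathbb R^r$.

*Step 4: conclusion.* Given a nonzero $x=V\xi$, choose $t=t(y)$ with $At=F\xi$. The vector $Bt$ lies in the range of $P_J$, and $\langle x,Bt\rangle=\xi^TAt=\xi^TF\xi$. By (3),

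$$
\|P_Jx\|^2\ge2\langle x,Bt\rangle-\|Bt\|^2\ge\xi^TF\xi\ge\theta\langle a_i,\xi\rangle^2=\theta\langle w_i,x\rangle^2 . \qquad∎
$$

We now prove the theorem. Let $\mathcal U$ be a finite family of subspaces, and fix $0<\theta<1$. In the unit sphere of each nonzero $\mathcal W\in\mathcal U$, choose a finite net so fine that

$$
\max_{w\text{ in the net}}\langle w,x\rangle^2\ge\theta\|P_{\mathcal W}x\|^2\qquad\text{for all }x .
$$

Apply Lemma A.4 to the union of these nets. For each selected vector, take a member of $\mathcal U$ that contains it. This gives at most $4r-1$ members, and the projection $P$ onto their sum satisfies

$$
\|Px\|^2\ge\theta^2\|P_{\mathcal W}x\|^2\qquad\text{for all }x\in\mathcal V,\ \mathcal W\in\mathcal U .
$$

There are only finitely many subfamilies, so one of them works along a sequence $\theta\to1$. For this subfamily, $\|Px\|\ge\|P_{\mathcal W}x\|$, and hence $\|x-Px\|\le\|x-P_{\mathcal W}x\|$.

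Taking $\mathcal U$ to be the spans of at most $s$ atoms proves Theorem 4.3. ∎

### A.4 Proofs of Corollaries 4.4 and 4.5

Consider one mode, with fiber space $\mathcal V$, screened set $S$ and a competing set $S^*$ of size at most $s$. Theorem 4.3 gives $\|P_{S^*}x\|\le\|P_Sx\|$ on $\mathcal V$. As in Douglas's factorization lemma, $P_Sx\mapsto P_{S^*}x$ is then a well-defined contraction on $P_S\mathcal V$. Extend it by zero on the orthogonal complement, and call the result $D$. Then $\|D\|\le1$, the range of $D^T$ lies in the span of $\Psi_S$, and $Dx=P_{S^*}x$ for $x\in\mathcal V$.

Do this in every mode $l$. Let $X^*$ be a tensor coded on the competing sets, and put $X'=(\bigotimes_lD_l^T)X^*$. Then $X'$ is coded on the screened sets. Its coefficient tensor is obtained from that of $X^*$ by a linear map in each mode, so neither notion of rank increases. Moreover, $\|X'\|_F\le\|X^*\|_F$ and

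$$
\langle X',X\rangle=\big\langle X^*,(\textstyle\bigotimes_lP_{S_l^*})X\big\rangle=\langle X^*,X\rangle .
$$

Hence $\|X-X'\|_F\le\|X-X^*\|_F$. This proves Corollary 4.4.

For Corollary 4.5, let $\tilde X$ be the truncation. The difference $\tilde X-X_0$ has rank at most $2r$ and spectral norm at most $2\|E\|$. So $\|\tilde X-X_0\|_F\le2\sqrt{2r}\|E\|$. For any competing code $X^*$, Corollary 4.4 gives $\|\tilde X-\hat X\|_F\le\|\tilde X-X^*\|_F$. Two triangle inequalities finish the proof. ∎

### A.5 Proof of Proposition 4.6

Write $X=V_1V_2^T$, where $V_2$ has $r$ orthonormal columns. Put $a_i=V_1^T\psi_i$ and $B_T=V_2^T\Phi_T$. Then

$$
g_\rho(S,T)=\max_\Omega\sum_{i\in S}\|\Omega^TB_T^Ta_i\|^2, \tag{4}
$$

where $\Omega$ ranges over matrices with at most $\rho$ orthonormal columns.

The tensors $a_i^{\otimes t}$ lie in a space of dimension $d=\binom{r+t-1}t\le(2er/t)^t$. Put $k=\lceil(3d)^{1/t}\rceil\le18r/t$. The left selector removes $ks$ successive layers of atoms, stopping early if no atoms remain. Each layer is a volumetric spanner of the remaining tensors $a_i^{\otimes t}$, of size at most $3d$ [7, Theorem 3.6]. It sends the vectors $a_j$ from all layers, at most $k^{t+1}s$ in total.

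Suppose that $i$ lies in no layer. For each layer $\Lambda$ we have $a_i^{\otimes t}=\sum_{j\in\Lambda}c_ja_j^{\otimes t}$ with $\|c\|\le1$. For any matrix $H$, Cauchy–Schwarz gives

$$
\|Ha_i\|^{2t}\le\sum_{j\in\Lambda}\|Ha_j\|^{2t}\le3d\max_{j\in\Lambda}\|Ha_j\|^{2t}.
$$

So every layer contains a $j$ with $\|Ha_j\|^2\ge\|Ha_i\|^2/k$.

Take optimal $S^*,T^*,\Omega$, and put $H=\Omega^TB_{T^*}^T$. Keep the $p$ members of $S^*$ that lie in layers. If any other members remain, at least $ks-p\ge k(s-p)$ layers avoid $S^*$. Allot $k$ of these layers to each remaining member, and replace that member by one atom from each, chosen as above.

By (4), the resulting set $S$ of at most $ks$ transmitted atoms satisfies $g_\rho(S,T^*)\ge\mathrm{OPT}_\rho$. The right selector finds an equally good pair by exhaustive search and replies with one bit per transmitted atom.

It remains to round the messages. Send each $a_j$ to within distance $\varepsilon\|X\|/(4N\sqrt M)$, which takes $O(r\log(2NM/\varepsilon))$ bits. Since both dictionaries are orthonormal bases, $\mathrm{OPT}_\rho\ge\|X\|_F^2/(NM)$. Rounding therefore changes every alignment submatrix by at most $\frac\varepsilon4\sqrt{\mathrm{OPT}_\rho}$ in Frobenius norm.

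The quantity $\sqrt{g_\rho}$ is a norm of this submatrix, and it is dominated by the Frobenius norm. Optimizing the rounded objective thus yields

$$
g_\rho(S,T)\ge(1-\varepsilon/2)^2\,\mathrm{OPT}_\rho\ge(1-\varepsilon)\,\mathrm{OPT}_\rho . \qquad∎
$$
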